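\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\Ab}{\mathbf{A}}
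\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\numberwithin{equation}{section}

\title{Distribution-Free Multimodal Embeddings of Electronic Health Records from Triple Co-occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings of electronic health record (EHR) features are usually computed from pairwise co-occurrence counts, and the supporting theory assumes a Gaussian or spherical latent patient state. We show that this assumption can be dropped, at only a logarithmic cost, if triples are counted as well. We study the multimodal log-linear model with embeddings that fill a convex region of fixed dimension. The shared patient state and the modality-specific factors may follow any nondegenerate light-tailed distribution, continuous or discrete, and the modality-specific factors may be as strong as the shared ones. We give a polynomial-time algorithm that uses a bounded number of aggregated matrices and never models this distribution. With $d$ features and $n$ records of length $T$, it recovers the shared embeddings at the rate $\sqrt{d/(nT)}$, up to logarithmic factors and a term due to unstructured noise. No estimator has a better rate, even if it sees every record and every latent state. The algorithm also yields patient embeddings. Pairwise co-occurrence probabilities cannot support such a guarantee: two models with different embedding spaces can share all of them, and the pairwise contrastive estimator is inconsistent in this regime for every patient distribution, including the Gaussian.
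\end{abstract}

\section{Introduction}

Electronic health record (EHR) systems describe each patient through thousands of discrete features, such as billing codes and concepts extracted from clinical notes. Low-dimensional embeddings of these features are used for phenotyping, knowledge graph construction and patient search. Records can rarely leave the institution that holds them. Embeddings are therefore often computed from a single aggregate, the matrix of pairwise co-occurrence counts, typically by a singular value decomposition (SVD) of the pointwise mutual information (PMI) matrix \citep{levy}.

The statistical basis for this practice is the log-linear model of \citet{arora}, in which the log-probability of a feature is, up to normalization, the inner product of its embedding with a latent state. \citet{xu2023} sharpened the low-rank approximation of the PMI matrix in this model and used it for inference. \citet{cai} introduced a version with two modalities, each carrying its own noise. They proved that their contrastive algorithm CLAIME recovers the shared embeddings in settings where concatenating the modalities fails.

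These analyses need the latent state to be Gaussian or uniform on a sphere, and the normalizing constant of the model to be nearly the same for all patients. In \citet{cai} the second condition comes from embeddings of length $O(\sqrt{p/d})$, for $d$ features in dimension $p$, so that all patients have almost the same feature frequencies. A real cohort is a mixture of disease groups, and a diagnosis can change the frequency of related codes several-fold. Cai et al.\ regard Gaussianity as a device for the analysis. They close by asking what higher-order co-occurrence tensors could add to pairs, and how patient embeddings could be estimated. This leads to the question studied here: \emph{can the shared embeddings be learned from aggregated counts when the distribution of patients is unknown, and at what cost?}

Several neighboring problems have been studied. Three conditionally independent views allow a finite mixture to be learned by spectral methods \citep{anandkumar}, and they identify continuous mixtures under completeness conditions \citep{hu}. Identifiability has recently been examined for latent variable models with flexible latent distributions \citep{cui} and for exponential-family multi-view models \citep{rpm}. \citet{bing} estimate a finite mixture of softmax distributions when the embeddings are known. In our problem both the embeddings and an infinite-dimensional mixing distribution are unknown, the vocabulary is finite, and a record may be far too short to reveal its own state. We know of no earlier rate of convergence in this setting.

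We answer the question with an algorithm called \textbf{TR}iple-based \textbf{A}dditive \textbf{C}anonical \textbf{E}mbedding (TRACE). It runs in polynomial time and uses only aggregated matrices. For $n$ records of length $T$ it attains the rate $\sqrt{d/(nT)}$, up to logarithmic factors and a term due to unstructured noise, uniformly over light-tailed distributions of the shared state and of the modality-specific factors (Theorem~\ref{thm:main}). Three tokens per modality and patient are enough. The same rate is a lower bound for an estimator that sees all records and all latent states (Theorem~\ref{thm:lower}). Thus aggregation and ignorance of the patient distribution together cost only logarithmic factors. We also show that pairwise probabilities do not suffice (Theorems~\ref{thm:pairs} and~\ref{thm:claime}).

The starting point is that the distribution of a third token, given two others, depends on those two only through the \emph{sum} of their embeddings. This is a form of the paraphrase property that \citet{gittens} used to explain word analogies, and here it holds for every patient distribution. We use it in the opposite direction. We search for functions $f$ on the vocabulary such that $f(w)+f(w')$ is a smooth function of the distribution of the third token. The search is an eigenvalue problem of the kind found in alternating conditional expectations and kernel canonical correlation analysis \citep{breiman,bach}. A stability inequality for Cauchy's functional equation, adapted from \citet{johnson}, shows that its solutions are close to linear functions of the embeddings. The patient distribution does not enter that inequality.

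Section~\ref{sec:method} describes the model and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Supplementary Material.

\section{Method}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_\av$ for the root mean square of the entries of a vector or matrix. The symbol $\avg$ denotes an arithmetic mean, $\ol\Ab$ is the matrix $\Ab$ with its columns centered, and $\be_j$ is the $j$-th unit vector. For a vector $f$, the matrix $f\oplus f$ has entries $f_w+f_{w'}$. For a multi-index $\alpha$, we use the usual notation $|\alpha|$, $\alpha!$ and $\bx^\alpha$. A convex body is a compact convex set with nonempty interior.

\subsection{Model Assumptions}

Modality $M\in\{1,2\}$ has a vocabulary $\cW^{(M)}$ of size $d_M$, and $d=d_1+d_2$. Patient $i\in\{1,\dots,n\}$ has a fixed number $T_i^{(M)}$ of tokens in modality $M$. Given the patient's latent variables, the tokens are independent, and each token of modality $M$ equals $w$ with probability
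\begin{equation}\label{eq:model}
\pi^{(M)}_{i,w}=\frac{\exp(a_w+\langle\bv_w,\bc_i\rangle+\epsilon^{(M)}_{i,w})}
{\sum_{w'\in\cW^{(M)}}\exp(a_{w'}+\langle\bv_{w'},\bc_i\rangle+\epsilon^{(M)}_{i,w'})},
\qquad
\epsilon^{(M)}_{i,w}=\langle\bu_w,\bb^{(M)}_i\rangle+\zeta^{(M)}_{i,w}.
\end{equation}
Here $\bc_i\in\R^p$ is the shared clinical state, $\bv_w\in\R^p$ is the embedding of $w$, and $a_w$ is an intercept. The noise has two parts. The first is driven by modality-specific factors $\bb_i^{(M)}$, such as billing practice or note-writing style, and may be as strong as the signal. The second is an unstructured vector $\bm\zeta_i^{(M)}\sim N(\bm 0,\bSigma_M)$. The pair $(\bm\zeta_i^{(1)},\bm\zeta_i^{(2)})$ is independent of $(\bc_i,\bb_i^{(1)},\bb_i^{(2)})$. Patients are independent and their latent variables are identically distributed. With zero intercepts and independent Gaussian latent variables, \eqref{eq:model} is the model of \citet{cai}. We leave the law of $(\bc_i,\bb_i^{(1)},\bb_i^{(2)})$ unspecified.

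Collect the loadings and factors of a modality as
\[
\bx_w=(\bv_w,\bu_w)\in\R^{r_M},\qquad \by_i^{(M)}=(\bc_i,\bb_i^{(M)})\in\R^{r_M}.
\]
The dimensions $p\le r_M$ are known, and $r_M=p$ means that there are no modality-specific factors. Let $\Vb_M$ and $\Xb_M$ have rows $\bv_w$ and $\bx_w$ for $w\in\cW^{(M)}$. The targets are
\[
\bOmega^\star=\ol\Vb_1\,\Cov(\bc)\,\ol\Vb_2^{\top}
\]
and orthonormal bases $\Ub_M^\star$ of the column spaces of $\ol\Vb_M$. Under the normalization $\Cov(\bc)=\Ib_p$, the entries of $\bOmega^\star$ are the inner products between centered embeddings of the two modalities.

\subsection{The TRACE Algorithm}\label{sec:alg}

Fix a modality and ignore $\bm\zeta$ for the moment. With $Z(\by)=\avg_w e^{a_w+\langle\bx_w,\by\rangle}$, three tokens of one patient have joint distribution
\begin{equation}\label{eq:triple}
\mathbb P(w,w',w'')=d_M^{-3}\,e^{a_w+a_{w'}+a_{w''}}\;
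\E\big[e^{\langle\bx_w+\bx_{w'}+\bx_{w''},\,\by\rangle}Z(\by)^{-3}\big].
\end{equation}
The law of $w''$ given $(w,w')$ is therefore an unknown smooth function of $\bx_w+\bx_{w'}$. Steps 1 and 2 below estimate a coarsened version of this law, which we call the context profile of the pair. Step 3 extracts the loadings from it. Steps 4 and 5 separate the shared part from the modality-specific part.

Let $T$ be a lower bound on the record lengths, $\sigma$ an upper bound on $\|\bSigma_1\|$ and $\|\bSigma_2\|$, and $r=\max(r_1,r_2)$. Put
\begin{equation}\label{eq:rate}
\eta=\sqrt{\frac{d\log d}{nT}}+\frac{\sigma}{d},\qquad \eps=\eta\,(\log d)^{r/2}.
\end{equation}
The algorithm has tuning constants $C_0,C_1\ge1$ and integers $q,\kappa$. For a $d_M\times d_M$ matrix $\wh\Qb$, let $\wt\Qb$ be the result of setting to zero all singular values that are at most $C_0\eta d_M$. Split the patients into halves $\mathcal I$ and $\mathcal I'$. Steps 1--4 are run within each modality. There we cut each record into three blocks whose lengths differ by at most one, and write $\bphi_{i1},\bphi_{i2},\bphi_{i3}$ for their vectors of relative frequencies. When a zero vector has to be scaled to unit length, any unit vector may be used.

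\paragraph{Step 1: group the features.}
Form $\wh\Qb_0=d_M^2\avg_{i\in\mathcal I}\bphi_{i1}\bphi_{i2}^\top$ and scale the columns of $\wt\Qb_0$ to unit length. Partition them into groups $G_1,\dots,G_q\subset\cW^{(M)}$ whose within-group sum of squares is at most an absolute constant times the minimum. Such a partition can be found in polynomial time \citep{ahmadian}.

\paragraph{Step 2: estimate the context profiles.}
For $j=1,\dots,q$, form
\[
\wh\Qb_j=d_M^2\avg_{i\in\mathcal I'}\bphi_{i1}\bphi_{i2}^\top\sum_{w''\in G_j}\phi_{i3,w''}.
\]
Let $\wh\bz(w,w')\in\R^q$ be the vector $(\wt\Qb_j(w,w'))_{j=1}^q$ scaled to unit length.

\paragraph{Step 3: find the additive coordinates.}
Let $\cH$ be the Sobolev space $H^\kappa(\R^q)$, whose reproducing kernel is a Mat\'ern kernel. For a $d_M\times d_M$ matrix $F$, define the residual of kernel ridge regression on the profiles,
\begin{equation}\label{eq:R}
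\cR(F)=\min_{\Psi\in\cH}\ \|F-\Psi\circ\wh\bz\|_\av^2+\eps^2\|\Psi\|_\cH^2 .
\end{equation}
This is a positive definite quadratic form. It equals $\eps^2\,\mathrm{vec}(F)^\top(\mathbf K+d_M^2\eps^2\Ib)^{-1}\mathrm{vec}(F)$, where $\mathbf K$ is the kernel matrix of the profiles. Restrict the form $f\mapsto\cR(f\oplus f)$ to centered vectors. Let the columns of $\wh\Xb_M$ be orthogonal eigenvectors for its $r_M$ smallest eigenvalues, scaled so that $\|f\|_\av=1$. Estimate the intercepts by
\[
\wh a=\arg\min_f\ \cR\big(\log\max(\wt\Qb_0,1/C_0)-f\oplus f\big),
\]
where the logarithm and the maximum are taken entrywise.

\paragraph{Step 4: assign a score to each feature.}
Let $\check a_w$ and $\check\bx_w$ be $\wh a_w$ and the $w$-th row of $\wh\Xb_M$, with each coordinate clipped to $[-C_1,C_1]$. For $j\le r_M$, a multi-index $\alpha$ and $\gamma\in\R^{d_M}$, put
\begin{equation}\label{eq:Delta}
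\Delta_{j,\alpha}(\gamma)=\avg_w\ e^{\check a_w}\big(\gamma_w\check\bx_w^{\alpha}-\alpha_j\check\bx_w^{\alpha-\be_j}\big),
\end{equation}
with the last term absent if $\alpha_j=0$. The $j$-th column of $\wh\bGamma_M$ is the minimizer of
\begin{equation}\label{eq:score}
\sum_\alpha(2C_1)^{-2|\alpha|}\Delta_{j,\alpha}(\gamma)^2+\eps^2\|\gamma\|_\av^2 .
\end{equation}
The sums over $\alpha$ are geometric series and their derivatives, so this is an explicit linear system of size $d_M$.

\paragraph{Step 5: contrast the modalities.}
Let $\bphi_i^{(M)}$ be the frequency vector of the whole record. Put $\wh\Pb=\avg_i\bphi_i^{(1)}\bphi_i^{(2)\top}$ and $\wh\mb_M=\avg_i\bphi_i^{(M)}$. The output is
\begin{equation}\label{eq:Omega}
\wh\bOmega=\wh\Xb_1\wh\bGamma_1^\top\big(\wh\Pb-\wh\mb_1\wh\mb_2^\top\big)\wh\bGamma_2\wh\Xb_2^\top ,
\end{equation}
together with its top $p$ left and right singular vectors $\wh\Ub_1$ and $\wh\Ub_2$.

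\begin{rem}
Step 4 imposes an integration-by-parts formula on the vocabulary. Its effect is that the score of a single token is a nearly unbiased estimate of the patient's factors. \citet{bing} use integration by parts in this way when the embeddings are observed and drawn from a known smooth density. Estimating scores by ridge regression on such a formula is due to \citet{li}.
\end{rem}

\begin{rem}
The data enter only through $2q+3$ matrices averaged over patients, which can be released in two rounds. The full third-order tensor is never formed. The largest linear system is the one in Step 3, which takes $O(d^6)$ operations if solved directly.
\end{rem}

\subsection{Comparison between TRACE and CLAIME}

The middle factor in \eqref{eq:Omega} is proportional to the difference between same-patient and cross-patient co-occurrence frequencies. CLAIME is built on the same contrast. It divides each entry by the two marginal frequencies and takes a rank-$p$ SVD. If $\mb_M=\E\bpi^{(M)}$, the matrix that it decomposes converges, as $n\to\infty$, to
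\begin{equation}\label{eq:claime}
\Rb(w,w')=\frac{\E[\pi^{(1)}_w\pi^{(2)}_{w'}]}{m_{1,w}\,m_{2,w'}}-1 .
\end{equation}
The approximation of $\bOmega^\star$ by $\Rb$ is a first-order expansion around zero signal. TRACE replaces the division by marginal frequencies with the linear maps $\wh\Xb_M\wh\bGamma_M^\top$. These maps are learned from triples, and they invert the softmax on the whole latent space.

\section{Theoretical Analysis}\label{sec:theory}

We first give the guarantees for TRACE and a matching lower bound. We then show what fails for methods based on pairs.

\subsection{Theoretical Properties of TRACE}\label{sec:upper}

Fix the dimensions, a number $B>r$, a finite function $\Lambda$ on $(0,\infty)$, and convex bodies $\cX_M\subset\R^{r_M}$. The positive constants $c$ and $C$, and the meaning of ``large $d$'', depend only on these objects.

\begin{asm}\label{asm:patients}
The vectors $\bc$, $\bb^{(1)}$ and $\bb^{(2)}$ are mutually uncorrelated. For each $M$, $\Cov(\by^{(M)})\succeq\Ib/B$, and $\E\exp(t\|\by^{(M)}\|)\le\Lambda(t)$ for all $t>0$.
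\end{asm}

Assumption~\ref{asm:patients} requires no density, symmetry or independence. It covers Gaussian mixtures, latent class models, Poisson factors and every nondegenerate law with bounded support.

\begin{asm}\label{asm:features}
For each $M$ we have $d_M\ge d/B$, $|a_w|\le B$ and $\bx_w\in\cX_M$. With $h=d^{-1/B}$, every closed ball of radius $h$ centered in $\cX_M$ contains between $dh^{r_M}/B$ and $Bdh^{r_M}$ of the points $\bx_w$, $w\in\cW^{(M)}$.
\end{asm}

Assumption~\ref{asm:features} says that the vocabulary fills a convex region. Suppose that the loadings are drawn independently from a density that is bounded above and below on $\cX_M$. Then the counting condition holds for large $B$ with probability tending to one, by Chernoff's bound and a union bound over an $h/2$-net. The algorithm does not use the density.

\begin{asm}\label{asm:regime}
The diagonal entries of $\bSigma_M$ are at most $B$, and $\|\bSigma_M\|\le\sigma\le d^{1-1/B}$. All record lengths are at least $T$, where $3\le T\le d$ and $d^{1+1/B}\le nT\le d^{B}$.
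\end{asm}

The number of tokens thus needs to be only slightly larger than the number of features. In particular, most pairs and triples of features may never occur together. Our first result concerns a single modality.

\begin{thm}\label{thm:coordinates}
There are tuning constants $C_0,q,\kappa,C_1$, depending only on the objects fixed above, with the following property. Under Assumptions~\ref{asm:patients}--\ref{asm:regime} and for large $d$, there is an event $\cE$ of probability at least $1-C/d$ on which, in each modality,
\[
\|\wh\Xb_M-\ol\Xb_M\Ab\|_\av\le C\eps,\qquad
\big\|\wh a-a-\tfrac12\diag(\bSigma_M)-\beta_0\bm 1-\ol\Xb_M\bbeta\big\|_\av\le C\eps
\]
for some $\Ab,\beta_0,\bbeta$ with $\|\Ab\|,\|\Ab^{-1}\|,|\beta_0|,\|\bbeta\|\le C$.
\end{thm}

The quantities $\Ab$, $\beta_0$ and $\bbeta$ express the invariance of \eqref{eq:model} under affine changes of the latent coordinates. They cancel in \eqref{eq:Omega}, which gives the main result.

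\begin{thm}\label{thm:main}
In the setting of Theorem~\ref{thm:coordinates}, on the event $\cE$,
\[
\frac{\|\wh\bOmega-\bOmega^\star\|_\F}{\|\bOmega^\star\|_\F}
+\max_{M=1,2}\|\sin\Theta(\wh\Ub_M,\Ub_M^\star)\|_\F
\le C\Big(\sqrt{\frac{d\log d}{nT}}+\frac{\sigma}{d}\Big)(\log d)^{4+r/2}.
\]
\end{thm}

The bound has no bias term from the nonlinearity of the model or from the modality-specific factors. The term $\sigma/d$ comes only from the unstructured noise. For bounded $\sigma$, it is dominated by the first term whenever $nT\le d^3$. The first term cannot be improved by more than logarithmic factors.

\begin{thm}\label{thm:lower}
Let $B$ and $\Lambda$ be sufficiently large, let $d_1=d_2$ be large, and let all records have length $T$, with $(n,T)$ as in Assumption~\ref{asm:regime}. Consider any estimator $\wh\Ub$ that may use all records and all latent variables. There is a model satisfying Assumptions~\ref{asm:patients}--\ref{asm:regime}, with standard Gaussian factors and $\bSigma_M=\bm 0$, under which
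\[
\|\sin\Theta(\wh\Ub,\Ub_1^\star)\|_\F\ge c\sqrt{\frac{d}{nT}}
\]
with probability at least $1/2$.
\end{thm}

Averaging the scores of a patient's tokens gives a patient embedding $\wh\bGamma_M^\top(\bphi-\wh\mb_M)\in\R^{r_M}$. To measure its error without a choice of latent coordinates, we map it back to the scale of log-probabilities.

\begin{cor}\label{cor:patients}
In the setting of Theorem~\ref{thm:coordinates}, consider a new patient with factors $\by$ and frequency vector $\bphi$ from at least $T$ tokens of modality $M$. On $\cE$, with the expectation taken over this patient,
\[
\E\big\|\wh\Xb_M\wh\bGamma_M^\top(\bphi-\wh\mb_M)-\ol\Xb_M(\by-\E\by)\big\|_\av^2
\le C\Big(\frac1T+\frac\sigma d+\eps^2\Big)(\log d)^4 .
\]
\end{cor}

\begin{rem}[More than two modalities]
Steps 1--4 treat each modality separately. With any fixed number of modalities, Theorem~\ref{thm:main} therefore applies to every block $\bOmega^\star_{MM'}=\ol\Vb_M\Cov(\bc)\ol\Vb_{M'}^\top$ with $M\ne M'$, and no joint nonconvex loss has to be minimized. These blocks also determine the inner products within a modality, since $\ol\Vb_1\Cov(\bc)\ol\Vb_1^\top=\bOmega^\star_{12}(\bOmega^\star_{32})^{+}\bOmega^\star_{31}$, where $+$ denotes the pseudoinverse.
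\end{rem}

\subsection{Comparison with Pairwise Methods}\label{sec:pairs}

The failures below occur without any noise. Throughout this subsection, $r_1=r_2=p$ and $\bSigma_M=\bm 0$.

\begin{thm}\label{thm:pairs}
Let $\cX_1=\cX_2=[1,2]^p$, let $B$ and $\Lambda$ be sufficiently large, and let $d_1=d_2$ be large. There are two models satisfying Assumptions~\ref{asm:patients} and~\ref{asm:features} that have identical pairwise co-occurrence probabilities, both within and across modalities, and whose embedding spaces satisfy $\|\sin\Theta(\Ub_1^\star,\wt\Ub_1^\star)\|_\F\ge c$.
\end{thm}

Consequently no function of the population co-occurrence matrices, and in particular no function of the PMI matrices, recovers the embeddings over the whole class. For CLAIME the failure is not limited to special examples.

\begin{thm}\label{thm:claime}
Let $\Ub_1^{\Rb}$ contain the top $p$ left singular vectors of the matrix \eqref{eq:claime}. For large $d$, every model satisfying Assumptions~\ref{asm:patients} and~\ref{asm:features} has $\|\sin\Theta(\Ub_1^{\Rb},\Ub_1^\star)\|_\F\ge c$.
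\end{thm}

Theorem~\ref{thm:claime} includes Gaussian patient states. It does not conflict with the guarantees of \citet{cai}, which concern embeddings whose lengths tend to zero.

\section{Discussion and Conclusion}\label{sec:discussion}

In the multimodal log-linear model, the shared embeddings can be learned from aggregated data at nearly the best possible rate, without a model for the patient population. The linear structure of the embedding space is recovered from the way pairs of features predict a third, and Gaussianity plays no role in it.

Our results have several limitations. The latent dimensions are fixed, and we have not tracked how the constants depend on them. The tuning constants depend on the bounds in the assumptions. Features have comparable frequencies and embeddings have constant scale, so Theorem~\ref{thm:main} does not contain the weak-signal theorem of \citet{cai}. Step 3 would need a low-rank kernel approximation to handle vocabularies of realistic size, and we report no numerical experiments. Finally, releasing aggregates is not by itself a formal privacy guarantee. Growing dimension and heavy-tailed feature frequencies seem to us the most important directions for further work.

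\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation}

Throughout, $d$ is large, and the modality is suppressed when it is fixed. Put $k=\lceil B^2\rceil$ and $J=\lceil B\log d\rceil$. Assumption~\ref{asm:regime} gives
\begin{equation}\label{eq:small}
\max(h^k,e^{-J})\le d^{-B}\le\eta^2,\qquad \eps J^4\to0,\qquad hJ^2\to0 .
\end{equation}
The tuning constants are chosen in the order $C_0$, $q$, $\kappa=k+q$, $C_1$. A constant may depend on the tuning constants that have already been chosen.

\paragraph{Noise-free quantities.}
From now on $a_w$ stands for $a_w+\Sigma_{ww}/2$. Define
\[
\xi_w=e^{\zeta_w-\Sigma_{ww}/2},\qquad Z(\by)=\avg_we^{a_w+\langle\bx_w,\by\rangle},\qquad
\pi^0_w(\by)=\frac{e^{a_w+\langle\bx_w,\by\rangle}}{d_MZ(\by)} .
\]
Then $\E\xi_w=1$ and $\pi_w=\pi^0_w\xi_w/S$, where $S=\sum_w\pi_w^0\xi_w$. Both $|\log Z(\by)|$ and $|\log(d\pi_w^0(\by))|$ are at most $C(1+\|\by\|)$. Jensen's inequality gives $1/S\le\sum_w\pi^0_w/\xi_w$. Hence, for each fixed $t\ge1$,
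\begin{equation}\label{eq:moments}
\E[S^{-t}\mid\by]\le C_t,\qquad \E(d\pi_w)^t\le C_t,\qquad \E(d\|\bpi\|^2)^t\le C_t .
\end{equation}

Let $\Qb_0$, $\Qb_j$ and $\Pb$ be the expectations that $\wh\Qb_0$, $\wh\Qb_j$ and $\wh\Pb$ would have if tokens were drawn from $\bpi^0$, with the groups held fixed. With $L_l(\bs)=\E[e^{\langle\bs,\by\rangle}Z(\by)^{-l}]$, the calculation in \eqref{eq:triple} gives
\begin{equation}\label{eq:Q}
\begin{gathered}
\Qb_0(w,w')=e^{a_w+a_{w'}}L_2(\bx_w+\bx_{w'}),\qquad
\Qb_j(w,w')=e^{a_w+a_{w'}}H_j(\bx_w+\bx_{w'}),\\
H_j(\bs)=d_M^{-1}\sum_{w\in G_j}e^{a_w}L_3(\bs+\bx_w).
\end{gathered}
\end{equation}
On any fixed ball, $L_l$ lies between two positive constants, and its derivatives of each order are bounded. We write $\cU$ for a fixed ball containing the unit neighborhoods of $\cX$ and of $2\cX=\cX+\cX$. For a function $\Phi$ on $2\cX$, let $[\Phi]$ be the matrix with entries $\Phi(\bx_w+\bx_{w'})$.

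\paragraph{Cells.}
Take a maximal subset of $\cX$ whose points are more than $2h$ apart. Each of its Voronoi cells in $\cX$ contains the part of $\cX$ within distance $h$ of the center, and lies within distance $2h$ of the center. It therefore has volume of order $h^{r_M}$, and it contains of the order of $dh^{r_M}$ loadings. Divide it into parts of equal volume, one for each loading. This partitions $\cX$ into sets $I_w$ of volume between $c/d$ and $C/d$, with $\|\bx-\bx_w\|\le4h$ on $I_w$.

For a function $F$ on $\cX$, let $F^h$ equal $F(\bx_w)$ on $I_w$. For a function on $\cX^2$, let $F^h$ equal $F(\bx_w,\bx_{w'})$ on $I_w\times I_{w'}$. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on either set. Then $\|F^h\|_2$ is comparable to the root mean square of $F$ over the loadings. Applying this to affine $F$ shows that
\begin{equation}\label{eq:gram}
c\Ib\preceq d_M^{-1}\ol\Xb^\top\ol\Xb\preceq C\Ib .
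\end{equation}

\paragraph{Radius of a partition.}
Given groups $G_j$ and vectors $(g_w)$, let $\rad(g)$ be the root mean square distance of $g_w$ from the mean of its group. This is a seminorm that is at most $(\avg_w\|g_w\|^2)^{1/2}$. Summing over nonempty groups,
\begin{equation}\label{eq:rad}
\rad(g)^2=\frac1{d_M}\sum_j\frac1{2|G_j|}\sum_{w,w'\in G_j}\|g_w-g_{w'}\|^2 .
\end{equation}

\section{Proofs for Section~\ref{sec:upper}}

Let $\cE$ be the event of Lemma~\ref{lem:operator}. Fix $C_0$ so large that Lemma~\ref{lem:svt} applies and all entries of $\Qb_0$ are at least $1/C_0$. In the next three subsections we work on $\cE$.

\subsection{The Context Profiles}

\begin{lem}\label{lem:profile}
If $q$ is a sufficiently large constant, there is a map $\bz:\cU\to\R^q$ with bounded derivatives of each order such that
\[
\|\bz(\bs)-\bz(\bs')\|\ge c\|\bs-\bs'\|\quad(\bs,\bs'\in\cU),\qquad
\avg_{w,w'}\|\wh\bz(w,w')-\bz(\bx_w+\bx_{w'})\|^2\le C\eps^2 .
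\]
\end{lem}

\begin{proof}
We use the elementary inequality
\begin{equation}\label{eq:unit}
\Big\|\frac{g}{\|g\|}-\frac{g'}{\|g'\|}\Big\|\le\frac{2\|g-g'\|}{\|g'\|}.
\end{equation}
Let $g(\bs)$ be the unit vector along $(e^{a_w}L_2(\bs+\bx_w))_w$. By \eqref{eq:Q}, the $w'$-th column of $\Qb_0$ has direction $g(\bx_{w'})$. The numbers $e^{a_w}L_2(\bs+\bx_w)$ are of order one and have bounded gradients, so $g$ is $C$-Lipschitz. Lemma~\ref{lem:separation} for the partition into singletons, together with the Cauchy--Schwarz inequality, gives $\|g(\bs)-g(\bs')\|\ge c\|\bs-\bs'\|$. By Lemma~\ref{lem:svt} and \eqref{eq:unit}, the vectors $\wh g_w$ clustered in Step 1 satisfy $\avg_w\|\wh g_w-g(\bx_w)\|^2\le C\eps^2$.

Cutting $\cX$ into at most $q$ pieces of diameter $Cq^{-1/r_M}$ gives a partition with
\[
\rad(\wh g)\le C(q^{-1/r_M}+\eps).
\]
The partition of Step 1 satisfies the same bound with a larger constant. For that partition, the bound passes to $(g(\bx_w))_w$ by the triangle inequality, and then to $(\bx_w)_w$ by \eqref{eq:rad}. None of these constants depends on $q$. We fix $q$ so that $\rad(\bx)\le\delta_0$, with $\delta_0$ as in Lemma~\ref{lem:separation}.

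Now let $H=(H_1,\dots,H_q)$ be as in \eqref{eq:Q}, and put $\bz=H/\|H\|$. Since $\sum_jH_j$ is of order one, we have $c\le\|H\|\le C$, so $\bz$ has bounded derivatives. The lower Lipschitz bound is Lemma~\ref{lem:separation} with $\rho=\|H(\bs)\|/\|H(\bs')\|$. The last claim follows from \eqref{eq:Q}, \eqref{eq:unit} and Lemma~\ref{lem:svt}.
\end{proof}

\subsection{The Additive Coordinates}

The next lemma is the core of the argument. The form $\cR$ is small on all smooth functions of $\bx_w+\bx_{w'}$, but among additive matrices it is small only near the affine ones.

\begin{lem}\label{lem:core}
\textup{(i)} If $\|\Phi\|_{C^\kappa(\cU)}\le1$, then $\cR([\Phi])\le C\eps^2$.

\textup{(ii)} If $\cR(f\oplus f)\le\eps^2$, then there is an affine function $\ell$, with coefficients bounded by $C$, such that $\avg_w(f_w-\ell(\bx_w))^2\le C\eps^2$.
\end{lem}

\begin{proof}
Since $\kappa>k+q/2$, the Sobolev embedding gives $\|\Psi\|_{C^k(\R^q)}\le C\|\Psi\|_\cH$. By Lemma~\ref{lem:profile},
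\begin{equation}\label{eq:transfer}
\|\Psi\circ\wh\bz-[\Psi\circ\bz]\|_\av\le C\eps\|\Psi\|_\cH\qquad\text{for all }\Psi\in\cH .
\end{equation}

(i) By \eqref{eq:transfer}, it suffices to find $\Psi$ with $\|\Psi\|_\cH\le C$ and $\Psi\circ\bz=\Phi$ on $2\cX$. Fix $\bs_0\in2\cX$. By the lower Lipschitz bound, the Jacobian of $\bz$ at $\bs_0$ has a left inverse $\mathbf D$ with $\|\mathbf D\|\le C$. The map $\mathbf D\bz$ has Jacobian $\Ib$ at $\bs_0$ and bounded higher derivatives. For a small constant $\rho_0$, it is therefore a diffeomorphism from the ball of radius $\rho_0$ about $\bs_0$ onto a set containing the ball of radius $\rho_0/2$ about $\mathbf D\bz(\bs_0)$. Its inverse $\iota$ has bounded derivatives up to order $\kappa$.

For a small constant $\rho_1$, the function $\Psi_{\bs_0}=\Phi\circ\iota\circ\mathbf D$ is thus defined on the ball of radius $\rho_1$ about $\bz(\bs_0)$, and has bounded $C^\kappa$ norm there. If $\bs\in2\cX$ and $\bz(\bs)$ lies in that ball, the lower Lipschitz bound gives $\|\bs-\bs_0\|<\rho_0$, so $\Psi_{\bs_0}(\bz(\bs))=\Phi(\bs)$. A bounded number of the concentric balls of radius $\rho_1/2$ cover $\bz(2\cX)$. Glue the corresponding functions $\Psi_{\bs_0}$ using cutoffs that are supported in the larger balls, have bounded derivatives, and sum to one on $\bz(2\cX)$. The result is the required $\Psi$.

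(ii) Let $\Psi$ attain the minimum in \eqref{eq:R}, so that $\|\Psi\|_\cH\le1$, and put $\Phi=\Psi\circ\bz$. Then $\|\Phi\|_{C^k(\cU)}\le C$, and \eqref{eq:transfer} gives
\begin{equation}\label{eq:nearadd}
\|f\oplus f-[\Phi]\|_\av\le C\eps .
\end{equation}
Choose the affine function $\ell_0$ that minimizes $\|F\|_2$, where $F(\bx,\bx')=(\Phi-\ell_0)(\bx+\bx')$ on $\cX^2$. It is the projection of a bounded function onto a fixed finite-dimensional space, so its coefficients are bounded and $\|F\|_{C^k}\le C$. Write $\ell_0(\bx+\bx')=\ell(\bx)+\ell(\bx')$ with $\ell$ affine, and put $g_w=f_w-\ell(\bx_w)$.

By \eqref{eq:nearadd}, $F^h$ is within $C\eps$ in $L^2$ of the additive function that equals $g_w+g_{w'}$ on $I_w\times I_{w'}$. Lemma~\ref{lem:cauchy}, applied to $\Phi-\ell_0$, then gives
\[
\|F\|_2\le C_\cX\big(C\eps+\|F-F^h\|_2\big).
\]
Lemma~\ref{lem:cells}(i) with $\theta=1/(2C_\cX)$ gives $\|F-F^h\|_2\le\theta\|F\|_2+Ch^k$. Combining the two inequalities and using \eqref{eq:small}, we get $\|F\|_2\le C\eps$, and then $\|F^h\|_2\le C\eps$. Hence $\|g\oplus g\|_\av\le C\eps$. The claim follows because $\|g\oplus g\|_\av^2\ge2\|g\|_\av^2$.
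\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coordinates}]
Both parts of Lemma~\ref{lem:core} extend to other constants by scaling. If $f=\ol\Xb\bbeta$ has $\|f\|_\av=1$, then $\|\bbeta\|\le C$ by \eqref{eq:gram}, and $f\oplus f=[\Phi]$ for an affine $\Phi$ with bounded coefficients. By Lemma~\ref{lem:core}(i), $\cR(f\oplus f)\le C\eps^2\|f\|_\av^2$ on an $r_M$-dimensional space of centered vectors. By the Courant--Fischer theorem, the same bound holds for every column of $\wh\Xb$.

Lemma~\ref{lem:core}(ii), followed by centering, now gives $\|\wh\Xb-\ol\Xb\Ab\|_\av\le C\eps$ with $\|\Ab\|\le C$. Since $\wh\Xb^\top\wh\Xb=d_M\Ib$, we have $\Ab^\top(d_M^{-1}\ol\Xb^\top\ol\Xb)\Ab=\Ib+O(\eps)$. Thus $\|\Ab^{-1}\|\le C$ by \eqref{eq:gram}.

For the intercepts, let $Y=\log\max(\wt\Qb_0,1/C_0)$. By \eqref{eq:Q} and Lemma~\ref{lem:svt},
\[
\|Y-a\oplus a-[\log L_2]\|_\av\le C\eps .
\]
The function $\cR^{1/2}$ is a norm that is at most $\|\cdot\|_\av$. So Lemma~\ref{lem:core}(i) gives $\cR(Y-a\oplus a)\le C\eps^2$. The minimizer $\wh a$ satisfies the same bound, and the triangle inequality yields $\cR((\wh a-a)\oplus(\wh a-a))\le C\eps^2$. Lemma~\ref{lem:core}(ii) completes the proof.
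\end{proof}

\subsection{The Scores and the Shared Embeddings}

With $\Ab,\beta_0,\bbeta$ from Theorem~\ref{thm:coordinates}, put
\[
\Xb'=\ol\Xb\Ab,\qquad a'=a+\beta_0\bm1+\ol\Xb\bbeta,\qquad \by'=\Ab^{-1}(\by-\bbeta).
\]
The vectors $a'+\Xb'\by'$ and $a+\Xb\by$ differ by a multiple of $\bm 1$, so both have softmax $\bpi^0(\by)$. Also $\Xb'(\by'-\E\by')=\ol\Xb(\by-\E\by)$. Fix $C_1$ larger than the absolute value of every entry of $a'$ and $\Xb'$. Clipping then does not increase the errors, so
\begin{equation}\label{eq:clip}
\avg_w\big(|\check a_w-a'_w|^2+\|\check\bx_w-\bx'_w\|^2\big)\le C\eps^2 .
\end{equation}

\begin{lem}\label{lem:score}
We have $\|\wh\bGamma\|_\av\le CJ^2$, and $\|\wh\bGamma^\top\bpi^0(\by)-\by'\|\le\eps J^2e^{C(1+\|\by\|)}$ for every $\by\in\R^{r_M}$.
\end{lem}

\begin{proof}
Fix $j$ and write $\Delta_\alpha=\Delta_{j,\alpha}$. Define $\Delta'_\alpha$ as in \eqref{eq:Delta}, with $(a'_w,\bx'_w)$ in place of $(\check a_w,\check\bx_w)$. The mean value theorem, the Cauchy--Schwarz inequality and \eqref{eq:clip} give, for all $\gamma$ and $\alpha$,
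\begin{equation}\label{eq:Deltabound}
|\Delta'_\alpha(\gamma)|+\eps^{-1}|\Delta_\alpha(\gamma)-\Delta'_\alpha(\gamma)|
\le C(1+\|\gamma\|_\av)(1+|\alpha|)^2C_1^{|\alpha|}.
\end{equation}

The points $\bx'_w$ are the images of $\bx_w$ under an affine map that is bounded and has a bounded inverse. By Lemma~\ref{lem:cells}(ii), every polynomial $\psi$ of degree at most $J$ therefore satisfies
\[
\big|\avg_we^{a'_w}\partial_j\psi(\bx'_w)\big|\le CJ^2\big(\avg_w\psi(\bx'_w)^2\big)^{1/2}.
\]
By the Riesz representation theorem, there is $\gamma^\circ$ with $\|\gamma^\circ\|_\av\le CJ^2$ such that
\[
\avg_we^{a'_w}\gamma^\circ_w\psi(\bx'_w)=\avg_we^{a'_w}\partial_j\psi(\bx'_w)
\]
for all these polynomials. In other words, $\Delta'_\alpha(\gamma^\circ)=0$ for $|\alpha|\le J$. By \eqref{eq:Deltabound} and \eqref{eq:small}, the objective \eqref{eq:score} at $\gamma^\circ$ is at most
\[
CJ^4\Big(\eps^2+\sum_{|\alpha|>J}4^{-|\alpha|}(1+|\alpha|)^4\Big)\le CJ^4(\eps^2+e^{-J})\le CJ^4\eps^2 .
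\]
The minimizer $\wh\gamma$ thus has $\|\wh\gamma\|_\av\le CJ^2$ and $|\Delta_\alpha(\wh\gamma)|\le C\eps J^2(2C_1)^{|\alpha|}$ for all $\alpha$. By \eqref{eq:Deltabound}, the last bound also holds for $\Delta'_\alpha(\wh\gamma)$.

Summing the exponential series gives
\[
\sum_\alpha\Delta'_\alpha(\wh\gamma)\frac{(\by')^\alpha}{\alpha!}
=\avg_we^{a'_w+\langle\bx'_w,\by'\rangle}(\wh\gamma_w-y'_j)
=\big(\wh\gamma^\top\bpi^0(\by)-y'_j\big)\avg_we^{a'_w+\langle\bx'_w,\by'\rangle}.
\]
The left side has absolute value at most $C\eps J^2\exp(2C_1\sum_l|y'_l|)$. The last average is at least $e^{-C(1+\|\by\|)}$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expectations and covariances in this proof refer to a new patient, with the estimates held fixed. Let $\mb^0_M=\E\bpi^{0,(M)}$; these are the two margins of $\Pb$. By Lemma~\ref{lem:score} and Assumption~\ref{asm:patients}, $\wh\bGamma_M^\top\mb_M^0=\E\by'^{(M)}+O(\eps J^2)$ and
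\[
\wh\bGamma_1^\top(\Pb-\mb^0_1\mb_2^{0\top})\wh\bGamma_2
=\Cov\big(\wh\bGamma_1^\top\bpi^{0,(1)},\wh\bGamma_2^\top\bpi^{0,(2)}\big)
=\Cov(\by'^{(1)},\by'^{(2)})+O(\eps J^2).
\]
Lemma~\ref{lem:operator} gives $|g_1^\top(\wh\Pb-\Pb)g_2|\le C\eta\|g_1\|_\av\|g_2\|_\av$ simultaneously for all $g_1,g_2$. Taking each $g_M$ to be $\bm 1$ or a column of $\wh\bGamma_M$, we obtain
\begin{equation}\label{eq:means}
\begin{aligned}
\wh\bGamma_M^\top\wh\mb_M&=\E\by'^{(M)}+O(\eps J^2),\\
\wh\bGamma_1^\top(\wh\Pb-\wh\mb_1\wh\mb_2^\top)\wh\bGamma_2&=\Cov(\by'^{(1)},\by'^{(2)})+O(\eps J^4).
\end{aligned}
\end{equation}
Because $\bc$, $\bb^{(1)}$ and $\bb^{(2)}$ are uncorrelated,
\[
\Xb'_1\Cov(\by'^{(1)},\by'^{(2)})\Xb_2'^\top=\ol\Xb_1\Cov(\by^{(1)},\by^{(2)})\ol\Xb_2^\top=\bOmega^\star .
\]
Together with Theorem~\ref{thm:coordinates}, this gives $\|\wh\bOmega-\bOmega^\star\|_\F\le Cd\eps J^4$. By \eqref{eq:gram} and Assumption~\ref{asm:patients}, $\bOmega^\star$ has rank $p$ and its nonzero singular values are at least $cd$. The bound on the relative error follows, and Wedin's $\sin\Theta$ theorem gives the bound on the singular spaces.
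\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:patients}]
Decompose $\wh\bGamma^\top(\bphi-\wh\mb)-(\by'-\E\by')$ as
\[
\wh\bGamma^\top(\bphi-\bpi)+\wh\bGamma^\top(\bpi-\bpi^0)+(\wh\bGamma^\top\bpi^0-\by')-(\wh\bGamma^\top\wh\mb-\E\by').
\]
Let $\gamma$ be a column of $\wh\bGamma$. In that coordinate, the first term has mean square at most $T^{-1}\sum_w\gamma_w^2\E\pi_w\le CJ^4/T$. The second equals $\{(A-A^0)-A^0(S-1)\}/S$, where $A=\sum_w\gamma_w\pi_w^0\xi_w$ and $A^0=\E[A\mid\by]$. By \eqref{eq:moments} and \eqref{eq:fluct} below, its mean square is at most $CJ^4\sigma/d$. The last two terms have mean square at most $C\eps^2J^4$, by Lemma~\ref{lem:score} and \eqref{eq:means}. Multiply by $\wh\Xb$ and use $\|\wh\Xb-\Xb'\|_\av\le C\eps$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take zero intercepts, and fix loadings for the second modality that satisfy Assumption~\ref{asm:features}. Let $\delta=c_0\sqrt{d/(nT)}$, which tends to zero. By uniform sampling, choose $\lfloor d_1/3\rfloor$ sites in $\cX_1$ with three properties. Every ball of radius $h$ contains at most $Cdh^{r_1}$ sites. Every such ball centered in $\cX_1$ contains at least $cdh^{r_1}$ sites. At least half of the sites are interior, meaning more than $\delta$ from the boundary. These constants do not depend on $B$.

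Place three features at each site, and at most two leftover features anywhere in $\cX_1$. Let $\Vb_0$ be the resulting embedding matrix. For a binary vector $\omega$ indexed by the interior sites, move two of the features at site $s$ by $\omega_s\delta\be_1$ and $-\omega_s\delta\be_1$, respectively. All these models satisfy Assumption~\ref{asm:features} if $B$ is large. Their centered embedding matrices are $\ol\Vb_\omega=\ol\Vb_0+\delta g_\omega\be_1^\top$, where $g_\omega$ has entries in $\{0,\pm1\}$ and is orthogonal to the columns of $\ol\Vb_0$.

The Varshamov--Gilbert bound gives $e^{cd}$ vectors $\omega$ with $\|g_\omega-g_{\omega'}\|_\av\ge c$ for all distinct pairs. For any $\bbeta\in\R^p$,
\[
\|\ol\Vb_\omega\be_1-\ol\Vb_{\omega'}\bbeta\|_\av^2
=\|\ol\Vb_0(\be_1-\bbeta)\|_\av^2+\delta^2\|g_\omega-\beta_1g_{\omega'}\|_\av^2\ge c\delta^2 .
\]
Indeed, the second term gives the bound if $|1-\beta_1|$ is below a small constant, and otherwise the first term does, by \eqref{eq:gram}. The column spaces are therefore $c\delta$-separated in the metric $\|\sin\Theta\|_\F$.

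Given the latent variables, the exponents in \eqref{eq:model} under two of these models differ by at most $\delta|c_{i,1}|$. The Kullback--Leibler divergence for one token is then at most $\delta^2c_{i,1}^2/2$, because the second derivative of the log-normalizer along the segment between the two models is a variance. The latent variables have the same law in all models, so the divergence for the complete data is at most $nT\delta^2/2=c_0^2d/2$. For small $c_0$, Fano's inequality proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:pairs}}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The construction uses the classical fact that suitably normalized exponentials of Gaussian and of Poisson variables have the same inner products. In each model the two modalities have the same loadings and intercepts. Given a probability measure $\nu$, let $\bc$ have law proportional to $Z(\bc)^2\nu(d\bc)$. Any two tokens of a patient then have joint distribution proportional to
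\[
e^{a_w+a_{w'}}\int e^{\langle\bv_w+\bv_{w'},\bc\rangle}\nu(d\bc).
\]
Draw the $\bv_w$ uniformly from $[1,2]^p$.

In the first model, use these embeddings, $a_w=-\|\bv_w\|^2/2$ and $\nu=N(\bm0,\Ib_p)$. The displayed expression equals $e^{\langle\bv_w,\bv_{w'}\rangle}$. In the second model, use the embeddings $\wt v_{w,j}=1+\log_2v_{w,j}$ and zero intercepts. Let $\nu$ be the law of $(\log2)\mathbf N$, where $\mathbf N$ has independent Poisson coordinates with mean $1/4$. The expression now equals
\[
\prod_{j=1}^p\exp\big\{(2^{\wt v_{w,j}+\wt v_{w',j}}-1)/4\big\}=e^{\langle\bv_w,\bv_{w'}\rangle-p/4}.
\]
After normalization the two distributions coincide.

Both sets of embeddings are sampled from densities bounded above and below on $[1,2]^p$, so we can fix a draw for which both satisfy Assumption~\ref{asm:features}. Since $|\log Z(\bc)|\le C(1+\|\bc\|)$, both patient laws have uniformly bounded exponential moments. Their covariances are bounded below by the argument in \eqref{eq:tilt}, applied with $\nu$ as the base law. Finally, $\bv\mapsto\log v_1$ is at a positive $L^2([1,2]^p)$ distance from the affine functions. Passing to cells changes this distance by at most a constant factor and a term $O(h)$. Hence the two centered column spaces are at least a constant apart.
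\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:claime}]
The numbers $dm_{M,w}$ lie between two positive constants, and the entries of $\Rb$ are bounded. We first show that $\|\Rb\|\ge cd$. Apply Lemma~\ref{lem:separation} to the first modality, with singleton groups, $\varrho=1/(Z_1Z_2)$ and a ball containing $\cX_2$. It gives
\[
\sum_wm_{1,w}|\Rb(w,w')-\Rb(w,w'')|\ge c\|\bv_{w'}-\bv_{w''}\| .
\]
Averaging over $w'$ and $w''$ yields $\|\Rb\|_\F\ge cd$. On the other hand, $\Rb$ is the expectation of the outer product of $(\pi^{(1)}_w/m_{1,w}-1)_w$ and $(\pi^{(2)}_{w'}/m_{2,w'}-1)_{w'}$, so its nuclear norm is at most $Cd$. Since $\|\Rb\|_\F^2$ is at most $\|\Rb\|$ times the nuclear norm, $s:=\|\Rb\|/\sqrt{d_1d_2}\ge c$.

Let $f$ and $g$ be leading left and right singular vectors with $\|f\|_\av=\|g\|_\av=1$. The vector $g=\Rb^\top f/(sd_1)$ has bounded entries. So $G(\bc)=\sum_{w'}\pi^{(2)}_{w'}(\bc)g_{w'}/(d_2m_{2,w'})$ is a bounded function. The equation $f=\Rb g/(sd_2)$ says that $f_w=F(\bv_w)$, where
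\[
F(\bv)=\frac1s\left\{\frac{\E[G(\bc)e^{\langle\bv,\bc\rangle}/Z_1(\bc)]}{\E[e^{\langle\bv,\bc\rangle}/Z_1(\bc)]}-\avg_{w'}g_{w'}\right\}.
\]
The ratio is a weighted mean of $G$, so $|F|\le C$ on all of $\R^p$.

Suppose that the theorem fails along a sequence of models with $d\to\infty$. Then $\|f-\ol\Vb_1\bbeta\|_\av\to0$ for vectors $\bbeta$ with $c\le\|\bbeta\|\le C$. The numerator and denominator of the ratio are entire functions of $\bv$, locally bounded uniformly along the sequence. The denominator is bounded below on real compact sets. By Montel's theorem, along a subsequence $F$ converges locally uniformly to a bounded real-analytic function on $\R^p$. By Assumption~\ref{asm:features}, the limit agrees with a nonconstant affine function on $\cX_1$, and hence on $\R^p$. This contradicts its boundedness.
\end{proof}

\section{Auxiliary Results}

\begin{lem}\label{lem:operator}
With probability at least $1-C/d$, we have $\|\wh\Pb-\Pb\|\le C'\eta/d$ and, in both modalities, $\|\wh\Qb_j-\Qb_j\|\le C'\eta d_M$ for $0\le j\le q$. The constant $C'$ does not depend on the tuning constants.
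\end{lem}

\begin{proof}
For $j\ge1$, condition on the patients in $\mathcal I$, which fixes the groups. Each of $\wh\Pb$ and $\wh\Qb_j/d_M^2$ is then an average of at least $n/3$ independent matrices $\tau\bphi\bphi'^\top$, with $0\le\tau\le1$. Given the latent variables, $\tau$, $\bphi$ and $\bphi'$ are independent. The vectors $\bphi$ and $\bphi'$ are multinomial frequencies from at least $T/5$ trials, with means $\bpi$ and $\bpi'$. We bound the fluctuation and the bias of such an average by $C\eta/d$.

\emph{Fluctuation.}
Given the latent variables, $\E\bphi\bphi^\top\preceq5\diag(\bpi)/T+\bpi\bpi^\top$ and $\E\|\bphi'\|^2\le5/T+\|\bpi'\|^2$. H\"older's inequality, \eqref{eq:moments} and $T\le d$ give
\[
\big\|\E[\|\bphi'\|^2\bphi\bphi^\top]\big\|\le\frac C{dT},
\]
and the same holds with $\bphi$ and $\bphi'$ exchanged.

For an integer $t\ge1$, a binomial variable with mean $\mu$ has $t$-th moment at most $C_t(\mu+\mu^t)$. Since $\|\bphi\|^2\le\max_w\phi_w$, it follows that $\E\|\bphi\|^{2t}\le\sum_w\E\phi_w^t\le C_tT^{1-t}$. Hence $\E(\|\bphi\|\|\bphi'\|)^t\le C_tT^{1-t}$. Put $D=d^{1/(4B)}/T$. For a large constant $t$, Markov's inequality gives $\mathbb P(\|\bphi\|\|\bphi'\|>D)\le d^{-2B-2}$. We replace a summand by zero when this event occurs. With probability at least $1-1/d$ no summand changes. The mean changes by at most $d^{-2B-2}\le\eta/d$, because every summand has norm at most one.

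The matrix Bernstein inequality \citep[Theorem~1.6]{tropp} states the following. If $W_i$ are independent centered $m\times m'$ matrices with $\|W_i\|\le D'$, and if $\|\sum_i\E W_iW_i^\top\|$ and $\|\sum_i\E W_i^\top W_i\|$ are at most $v$, then
\[
\mathbb P\Big(\Big\|\sum_iW_i\Big\|\ge u\Big)\le(m+m')\exp\Big(-\frac{u^2/2}{v+D'u/3}\Big).
\]
So, with probability at least $1-1/d$, the truncated average deviates from its mean by at most
\[
C\Big(\sqrt{\frac{\log d}{ndT}}+\frac{D\log d}{n}\Big)\le\frac{C\eta}{d}.
\]
The last step uses $nT\ge d^{1+1/B}$.

\emph{Bias.}
Let $\|g_1\|_\av,\|g_2\|_\av\le1$, and let $g_3$ be $\bm 1$ or the indicator of a group. For $l=1,2,3$ put $A_l=\sum_wg_{l,w}\pi^0_w\xi_w$ and $S_l=\sum_w\pi^0_w\xi_w$, each in the appropriate modality. The mean of $\tau\,g_1^\top\bphi\bphi'^\top g_2$ is $\E\prod_l(A_l/S_l)$. Its noise-free version is obtained by replacing these six variables with their conditional means given the factors. It suffices to show that the two differ by at most $C\sigma/d$.

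Condition on $\by=(\by^{(1)},\by^{(2)})$. Each of the six variables has the form $Y=\sum_wg_w\pi^0_w\xi_w$ with $\|g\|_\av\le1$, so each fixed moment of $|Y|$ is at most $e^{C(1+\|\by\|)}$. As a function of a standard Gaussian vector generating $\bm\zeta$, it satisfies $\|\nabla Y\|^2\le\sigma\sum_wg_w^2(\pi_w^0)^2\xi_w^2$. The Gaussian Poincar\'e inequality, applied to $Y$ and to $(Y-\E Y)^2$, gives $\E(Y-\E Y)^4\le C\E\|\nabla Y\|^4$. Therefore, conditionally on $\by$,
\begin{equation}\label{eq:fluct}
\{\E(Y-\E Y)^4\}^{1/2}\le e^{C(1+\|\by\|)}\,\sigma/d .
\end{equation}
Expand $\prod_l(A_l/S_l)$ to second order about the conditional means, noting that $\E S_l=1$. The linear term has mean zero. Along the segment of expansion, the second derivatives are bounded by a fixed polynomial in $|A_l|$, $|\E A_l|$ and $1/S_l$. By the Cauchy--Schwarz inequality, \eqref{eq:moments} and \eqref{eq:fluct}, the remainder has conditional absolute mean at most $e^{C(1+\|\by\|)}\sigma/d$. Integrating over $\by$ bounds the bias. A union bound over the $2q+3$ matrices completes the proof.
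\end{proof}

The next argument is standard for thresholding smooth kernels \citep{chatterjee,xu2018}.

\begin{lem}\label{lem:svt}
If $C_0\ge C'+1$, then $\|\wt\Qb_j-\Qb_j\|_\av\le C\eps$ for $0\le j\le q$ on the event of Lemma~\ref{lem:operator}. The constant does not depend on $q$.
\end{lem}

\begin{proof}
In the expectation that defines $\Qb_j(w,w')$, replace $e^u$, where $u=\langle\bx_w,\by\rangle$, by its Taylor polynomial of degree $J-1$. The remainder is at most $|u|^Je^{|u|}/J!\le e^{-J}e^{4|u|}$. We obtain a matrix $\Qb'$ of rank at most $J^r$ whose entries are within $Ce^{-J}\le\eta$ of those of $\Qb_j$. Thus $\|\wh\Qb_j-\Qb'\|\le C_0\eta d_M$. It follows that $\wt\Qb_j$ has rank at most $J^r$ and that $\|\wt\Qb_j-\Qb'\|\le2C_0\eta d_M$. Hence $\|\wt\Qb_j-\Qb_j\|_\av\le2C_0\eta(2J^r)^{1/2}+\eta$.
\end{proof}

\begin{lem}\label{lem:separation}
Suppose that Assumptions~\ref{asm:patients} and~\ref{asm:features} hold. Let $L(\bs)=\E[e^{\langle\bs,\by\rangle}\varrho(\by)]$, where $|\log\varrho(\by)|\le C(1+\|\by\|)$, and fix a ball in $\R^{r_M}$. For a partition of the vocabulary into any number of groups, put $H_j(\bs)=d_M^{-1}\sum_{w\in G_j}e^{a_w}L(\bs+\bx_w)$. There are $\delta_0,c>0$, independent of the partition, such that $\rad(\bx)\le\delta_0$ implies
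\[
\sum_j|H_j(\bs)-\rho H_j(\bs')|\ge c\|\bs-\bs'\|
\]
for all $\bs,\bs'$ in the ball and all $\rho\in\R$.
\end{lem}

\begin{proof}
Let $K=\log L$. At any point of a fixed ball, $\nabla^2K$ is the covariance of $\by$ under a tilted law, whose density $g$ satisfies $|\log g(\by)|\le C(1+\|\by\|)$. For a unit vector $\bm\theta$, let $W$ be $\langle\bm\theta,\by\rangle$ minus its tilted mean. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tilt}
B^{-2}\le(\E W^2)^2\le\E[gW^2]\,\E[W^2/g]\le C\,\bm\theta^\top\nabla^2K\,\bm\theta .
\end{equation}
So $c\Ib\preceq\nabla^2K\preceq C\Ib$ on fixed balls.

Let $\lambda=\|\bs-\bs'\|>0$, $\bm\theta=(\bs-\bs')/\lambda$ and $\psi(\bx)=L(\bs+\bx)/L(\bs'+\bx)-\rho$. On $\cX$ we have $\|\nabla\psi\|\le C\lambda$ and $\langle\bm\theta,\nabla\psi\rangle\ge c\lambda$. The body $\cX$ contains a cube of fixed size with an edge parallel to $\bm\theta$. Integrating along that direction gives $\int_\cX|\psi|\ge c\lambda$. Passing to cells, $\avg_w|\psi(\bx_w)|\ge c\lambda-Ch\lambda$.

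The weights $\omega_w=e^{a_w}L(\bs'+\bx_w)/d_M$ are of order $1/d$, and $H_j(\bs)-\rho H_j(\bs')=\sum_{w\in G_j}\omega_w\psi(\bx_w)$. Replace each $\bx_w$ by the mean of its group, move the absolute value inside the sum, and change back. This gives
\[
\sum_j\Big|\sum_{w\in G_j}\omega_w\psi(\bx_w)\Big|
\ge\sum_w\omega_w|\psi(\bx_w)|-C\lambda\rad(\bx)\ge\lambda\,(c-Ch-C\delta_0).
\]
The claim follows for small $\delta_0$ and large $d$.
\end{proof}

The following is a version of the projection inequality of \citet{johnson}. A smooth test density takes the place of their assumption of finite Fisher information.

\begin{lem}\label{lem:cauchy}
There is $C_\cX\ge1$, depending only on $\cX$, such that every $\Phi\in C^1(\cU)$ satisfies
\[
\min_{\ell\ \mathrm{affine}}\|(\Phi-\ell)(\bx+\bx')\|_2
\le C_\cX\min_{g_1,g_2\in L^2(\cX)}\|\Phi(\bx+\bx')-g_1(\bx)-g_2(\bx')\|_2 .
\]
\end{lem}

\begin{proof}
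By symmetry, the minimum on the right is attained with $g_1=g_2=g$. Write $\Phi(\bx+\bx')=g(\bx)+g(\bx')+D(\bx,\bx')$. Fix a smooth probability density $\chi$ with compact support in the interior of $\cX$, and put $\Phi_\chi(\bx)=\int\Phi(\bx+\bx')\chi(\bx')\,d\bx'$. Integration by parts and $\int\nabla\chi=\bm 0$ give
\begin{align*}
\Phi_\chi(\bx)&=g(\bx)+\int g\chi+\int D(\bx,\bx')\chi(\bx')\,d\bx',\\
\nabla\Phi_\chi(\bx)&=-\int g\nabla\chi-\int D(\bx,\bx')\nabla\chi(\bx')\,d\bx' .
\end{align*}
By the second line, $\nabla\Phi_\chi$ is within $C\|D\|_2$ of a constant vector in $L^2(\cX)$. By the Poincar\'e inequality on the convex body $\cX$, $\Phi_\chi$ is within $C\|D\|_2$ of an affine function. By the first line, $\|g-\ell_1\|_2\le C\|D\|_2$ for some affine $\ell_1$. It remains to note that $\ell_1(\bx)+\ell_1(\bx')$ is an affine function of $\bx+\bx'$.
\end{proof}

\begin{lem}\label{lem:cells}
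\textup{(i)} For each fixed $\theta>0$ and large $d$, every $F\in C^k(\cX^2)$ satisfies
\[
\|F-F^h\|_2\le\theta\|F\|_2+C_\theta h^k\|F\|_{C^k}.
\]

\textup{(ii)} Every polynomial $\psi$ of degree at most $J$ satisfies
\[
\avg_w\|\nabla\psi(\bx_w)\|^2\le CJ^4\avg_w\psi(\bx_w)^2 .
\]
\end{lem}

\begin{proof}
(i) Expand $F(\bx_w,\bx_{w'})$ by Taylor's formula about each point of $I_w\times I_{w'}$. This gives
\[
\|F-F^h\|_2\le C\sum_{j=1}^{k-1}h^j\|\nabla^jF\|_2+Ch^k\|F\|_{C^k}.
\]
On a domain with the cone property, the interpolation inequality \citep[Theorem~5.2]{adams} states that $t^j\|\nabla^jF\|_2\le C(\|F\|_2+t^k\|\nabla^kF\|_2)$ for $0<t\le1$ and $j<k$. Take $t=Nh$ with a constant $N\ge1$. Each term of the sum is then at most $CN^{-1}\|F\|_2+CN^kh^k\|F\|_{C^k}$. Choose $N$ large.

(ii) The $L^2$ Markov inequality on a convex body \citep{ditzian} states that $\|\partial_j\psi\|_2\le CJ^2\|\psi\|_2$ for polynomials of degree at most $J$. Iterating it in Taylor's formula and using \eqref{eq:small}, we get
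\[
\|\psi-\psi^h\|_2\le\sum_{\alpha\ne0}\frac{(4h)^{|\alpha|}}{\alpha!}\|\partial^\alpha\psi\|_2
\le(e^{ChJ^2}-1)\|\psi\|_2\le\tfrac12\|\psi\|_2 .
\]
The same holds for $\partial_j\psi$. Hence $\|(\partial_j\psi)^h\|_2\le\frac32\|\partial_j\psi\|_2\le CJ^2\|\psi\|_2\le CJ^2\|\psi^h\|_2$, which is the claim.
\end{proof}

\end{document}
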